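# Global Convergence of a Sampling-Based Block Method for Coulomb Problems over Transport Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly correlated electrons can be modeled by a nonconvex problem over transport polytopes, with one $K\times K$ block for each of $N$ electrons. From a general initial point, existing block methods for this model are only known to approach stationarity. We show that stationarity is not enough: some densities have local minimizers with an error of at least $1/16$ per electron on arbitrarily fine meshes. We then show that sampling removes this obstruction. The method we analyze solves an entropy regularized block subproblem on $2K$ sampled entries and rounds the solution randomly to a vertex. From a random start, it reaches the global optimum of the full multimarginal transport problem to within $\varepsilon$ per electron in $\exp(\varepsilon^{-O(1)})$ sweeps, provided that $K\ge\exp(\varepsilon^{-O(1)})$. The number of sweeps is independent of both $N$ and $K$, and each sweep costs $O(N^2K)$ operations. We assume no Monge structure of the optimal plan and no weak-interaction or mixing condition.

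## 1. Introduction

We study the following multi-block problem over transport polytopes:

$$
\begin{array}{rl}
\text{minimize} & \displaystyle f(X_1,\dots,X_N):=\frac1K\sum_{k=1}^K\sum_{i<j}\sum_{a,b=1}^K X_i(k,a)\,c(a,b)\,X_j(k,b),\\
\text{subject to} & X_i\in\mathcal U,\quad i=1,\dots,N.
\end{array}
\tag{1.1}
$$

Here $N\ge2$, $K$ is even, and $\mathcal U$ is the set of doubly stochastic $K\times K$ matrices. The indices $a,b$ refer to sites $\mathbf d_1,\dots,\mathbf d_K\in\mathbb R^3$, and

$$r(a,b):=\|\mathbf d_a-\mathbf d_b\|,\qquad c(a,b):=\min\{\kappa,\,1/r(a,b)\},$$

where $\kappa\ge2$ penalizes collisions. Suppose that the sites are $1/\kappa$-separated and that $X_1$ is the identity. Then $Nf$ is the objective of Hu, Li, Liu, and Meng [16] for an equimass mesh, with penalty parameter $\beta=\kappa N/K$. Fixing $X_1$ does not change the optimal value, because the minimum is attained at permutation matrices and the rows can be relabeled.

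Problem (1.1) is the Monge-like ansatz for the multimarginal optimal transport (MMOT) problem with Coulomb cost [5, 10], whose discrete form is

$$V^\star:=\min\Big\{\mathsf E\sum_{i<j}c(y_i,y_j)\ :\ y_1,\dots,y_N\text{ are each uniform on }\{1,\dots,K\}\Big\}.\tag{1.2}$$

Every feasible point of (1.1) defines such a joint law, so $f\ge V^\star$. Discrete Monge formulations need not be exact [11]. The energy $V^\star$ can be of order $N^{5/3}$, but correlations contribute only $O(N)$ to it (Lemma 1). The meaningful accuracy is therefore a small error *per electron*.

General solvers for (1.2) work with a tensor of $K^N$ entries [3, 4, 19], and closely related problems are NP-hard [2]. Column generation [12] and block methods for (1.1) [15, 16] avoid this tensor, but they have no global rate of convergence to $V^\star$. The global optimality result in [15] requires an initial point near a global minimizer. In [16], stationarity bounds are proved for an entropy regularized method (ERALM) and its sampled variant, with sampling treated as a source of error. That paper closes by asking about the landscape of (1.1). Its experiments suggest that the errors at stationary points decrease under mesh refinement.

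On the other hand, random exchanges between configurations have a history of their own. Swap algorithms for transport problems appear in [22, 24]. Sadr and Gorji [24] prove convergence for two one-dimensional marginals, give a three-point example of trapping for three marginals, and propose annealing. For Ising models, the exchange dynamics used below were studied by Caputo and Sinclair [7] and, as a particle system, by Caputo and Morellini [6]; see [1] for independent sets. The rates in [6, 7] require high temperature, whereas optimization requires low temperature. Holley's free energy method [14] and the locally stationary distributions of Liu et al. [20] show that a slowly mixing chain can still be informative. We follow that principle, in the presence of exact marginal constraints and a non-summable interaction.

### 1.1. Contributions and organization

We prove that a sampled and rounded version of ERALM converges to the global value $V^\star$, up to an arbitrarily small error per electron, in a number of sweeps independent of $N$ and $K$ (Theorem 2 and Corollary 1). To our knowledge, this is the first such guarantee for a block method on the Coulomb problem. It follows from an inequality that bounds the global optimality gap of a *distribution* over vertices by two local residuals (Theorem 1).

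We also prove that the corresponding statement for individual points is false (Theorem 3). Spurious local minimizers survive mesh refinement with errors proportional to $N$, and ERALM without sampling can remain trapped forever.

Section 2 collects preliminaries, and Section 3 describes the method. Section 4 states the convergence results. Section 5 presents the systems with spurious minimizers, and Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

We write $[K]=\{1,\dots,K\}$ and $t^\pm=\max\{\pm t,0\}$. We also put $\sigma(t)=1/(1+e^t)$. A *configuration* is an element $x\in[K]^N$. The symbol $x_{-i}$ omits its $i$th entry, and $x^{i\to b}$ replaces that entry by $b$. Set

$$U(x):=\sum_{i<j}c(x_i,x_j),\qquad V_i(a;x):=\sum_{j\ne i}c(a,x_j).$$

A random configuration is *balanced* if each of its entries is uniform on $[K]$.

A vertex of $\mathcal U^N$ is an array of $K$ configurations $x^1,\dots,x^K$, called *rows*, in which each column $(x_i^k)_k$ is a permutation of $[K]$. At a vertex,

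$$f(X)=\frac1K\sum_kU(x^k),\qquad K\nabla_if(X)(k,a)=V_i(a;x^k).$$

Exchanging the $i$th entries of two rows $x,x'$ changes $Kf$ by

$$\Delta_i(x,x'):=V_i(x_i';x)-V_i(x_i;x)+V_i(x_i;x')-V_i(x_i';x').$$

A law on vertices is *exchangeable* if it is invariant under permutations of the rows. Each row is then balanced.

### 2.2. Entropy and Kullback-Leibler divergence

The negative entropy of a matrix is $h(X)=\sum_{k,a}X(k,a)(\log X(k,a)-1)$. Shannon entropy, mutual information, and Kullback-Leibler divergence are denoted by $\mathsf H$, $\mathsf I$, and $\mathrm{KL}$. We use the chain rule, the convexity of $\mathrm{KL}$, and Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p;q)$.

### 2.3. Random partitions

For every $L>0$, there is a random partition of $\mathbb R^3$ in which two points at distance $r$ share a cell with probability $e^{-r/L}$. It is obtained from a stationary isotropic Poisson process of planes, scaled so that the number of planes crossing a segment of length $r$ has mean $r/L$ [25]. This partition is used only in the analysis.

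## 3. Algorithmic developments

### 3.1. Sampled subproblems with rounding

The ERALM method of [16] updates block $i$ by moving toward the solution of

$$\min_{T\in\mathcal U}\ \langle K\nabla_if(X),T\rangle+\lambda' h(T),\tag{3.1}$$

where $\lambda'>0$. We restrict (3.1) to a sampled support. At a vertex, draw a uniformly random perfect matching $k\leftrightarrow k'$ of the rows, and let

$$\mathcal I:=\{(k,x_i^k),\ (k,x_i^{k'}):k\in[K]\}.\tag{3.2}$$

This support contains that of the current iterate, so the restricted subproblem is always feasible.

The subproblem splits into $K/2$ problems of order two. Take $\lambda'=\lambda/2$. Up to a constant, the problem for the pair $\{k,k'\}$ is to minimize

$$s\,\Delta_i(x^k,x^{k'})+\lambda\big[s\log s+(1-s)\log(1-s)\big]$$

over the exchanged mass $s\in[0,1]$. Its solution is

$$s=\sigma\big(\Delta_i(x^k,x^{k'})/\lambda\big).\tag{3.3}$$

We round this solution to a vertex without bias, and call the resulting method R-ERALM.

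> **Algorithm 1.** The R-ERALM method for problem (1.1).
>
> **Input:** a vertex $X^{(0)}$, $\lambda>0$, and $t_{\max}\in\mathbb N$.
>
> For $t=0,\dots,t_{\max}-1$:
>
> 1. Draw a uniform block $i\in[N]$ and a uniform perfect matching of the rows.
> 2. Solve (3.1) on the support (3.2), with $\lambda'=\lambda/2$, by formula (3.3).
> 3. Independently for each matched pair, exchange $x_i^k$ and $x_i^{k'}$ with probability $s$. Call the result $X^{(t+1)}$.
>
> **Output:** the iterate with the smallest objective value.

Thus R-ERALM is a heat-bath exchange chain of the type considered in [6, 7, 24]. Our contribution is its analysis for small $\lambda$.

### 3.2. Computational complexities

Every iterate is exactly feasible and occupies $O(NK)$ storage. One iteration costs $O(NK)$ arithmetic operations. A *sweep*, meaning $N$ iterations, costs $O(N^2K)$.

## 4. Convergence analysis

We assume only that the sites, each carrying $N/K$ electrons, are not too concentrated.

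**Assumption 1.** There is $A\ge1$ such that, for all $a\in[K]$ and $t\ge1$,

$$\frac NK\,\big|\{b:c(a,b)\ge t\}\big|\le At^{-2}.$$

**Remark 1.** Suppose that the sites lie in $\mathbb R^d$ with $d\in\{2,3\}$, are $1/\kappa$-separated, and satisfy $\kappa^d\le A'K/N$. A packing argument gives Assumption 1 with $A=27A'$. This covers shape-regular equimass meshes for bounded densities, uniformly in $N$ and $K$. No lower bound on the density and no bound on the domain are needed. Repeating every site the same number of times changes neither $A$ nor $V^\star$, so lower bounds on $K$ can always be met.

Below, $C$ and $\lambda_0$ denote positive constants depending only on $A$. The value of $C$ may change from line to line.

Let $P_i$ be the transition kernel of steps 2 and 3 for block $i$ and the matching $\{1,2\},\{3,4\},\dots$. For an exchangeable law $\nu$, define two residuals:

$$\mathsf E\Delta^-:=\frac1N\sum_{i=1}^N\mathsf E_\nu\,\Delta_i(x^1,x^2)^-,\qquad D(\nu):=\frac1{NK}\sum_{i=1}^N\mathrm{KL}(\nu;\nu P_i).$$

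The first is the mean gain available from one exchange. The second measures how much one update changes the law.

**Theorem 1.** *Suppose that Assumption 1 holds. There is an absolute constant $C_0$ with the following property. Let $0<\lambda\le\lambda_0$, $\Lambda:=\exp(\lambda^{-C_0})$, and $K\ge\Lambda$. Then every exchangeable law $\nu$ on vertices satisfies*

$$0\le\frac{\mathsf E_\nu f-V^\star}{N}\le C\lambda\log\frac1\lambda+C\,\mathsf E\Delta^-+\Lambda D(\nu).\tag{4.1}$$

The proof, in Appendix A, has three steps. First, conditioning on some other rows makes one row nearly balanced in flux under one-electron moves, for suitable potentials. Second, we replace all its electrons in a random region by those of an almost optimal plan. The number of moves is bounded independently of $N$, so the replacement cannot lower the energy by much. Third, positive definiteness of the Coulomb kernel shows that the expected energy change is at most a multiple of $V^\star-\mathsf E_\nu f$, up to small errors.

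For an initial law $\nu_0$, let

$$\Gamma:=1+\frac{\mathsf Ef(X^{(0)})-V^\star}{N}+\frac{\mathrm{KL}(\nu_0;\mathrm{unif})}{NK},$$

where $\mathrm{unif}$ is the uniform law on vertices.

**Theorem 2.** *Under the hypotheses of Theorem 1, run R-ERALM from any initial law for $t_{\max}=TN$ iterations. Then*

$$0\le\frac1{t_{\max}}\sum_{t=0}^{t_{\max}-1}\frac{\mathsf Ef(X^{(t)})-V^\star}{N}\le C\lambda\log\frac1\lambda+\frac{C\Lambda\Gamma}{\lambda T}.\tag{4.2}$$

**Corollary 1.** *Suppose that Assumption 1 holds and that $\varepsilon>0$ is sufficiently small in terms of $A$. Let $\lambda=\varepsilon^3$ and $K,T\ge\exp(\varepsilon^{-4C_0})$. From a uniformly random vertex, the output of R-ERALM satisfies*

$$f\le V^\star+\varepsilon N$$

*with probability at least $1-\varepsilon$. The same holds from any fixed vertex $X^{(0)}$ if the lower bound on $T$ is multiplied by $1+\log K+(f(X^{(0)})-V^\star)/N$.*

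**Remark 2.** The benchmark in these results is the value of the full MMOT problem (1.2). They therefore control the error of the ansatz together with the optimization error. They do not assert that the chain mixes.

## 5. Model systems with spurious minimizers

Let $N$ be a multiple of $4$ and $K$ a multiple of $2N$. Take $N/4$ translates of the unit cube, indexed by $s\in\mathbb Z_{N/4}$, whose centers are at least $250N+2$ apart. Place $K/(2N)$ sites within distance $1/500$ of each vertex of each cube. Denote these clusters by $(v,s)$, with $v\in\{0,1\}^3$. If the sites lie on regular grids filling these balls and $\kappa$ is the inverse grid spacing, then Assumption 1 holds with an absolute constant.

Label the electrons by $(\alpha,s')\in[4]\times\mathbb Z_{N/4}$, and set

$$v_1=000,\quad v_2=001,\quad v_3=110,\quad v_4=111.$$

Index the rows by the sites. A row in cluster $(v,s)$ *assigns* electron $(\alpha,s')$ to cluster $(v\oplus v_\alpha,s+s')$, where $\oplus$ is addition modulo 2. Let $\mathcal F$ be the face of $\mathcal U^N$ on which every row of every block is supported in its assigned cluster. On this face, the four electrons in each cube occupy two opposite edges.

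**Theorem 3.** *For these systems and every $\kappa\ge2$, the following hold.*

*(i) Every point of $\mathcal F$ satisfies $f\ge V^\star+N/16$. Every minimizer of $f$ over $\mathcal F$ is a local minimizer of (1.1). At any point of $\mathcal F$, exact minimization over one block stays in $\mathcal F$.*

*(ii) Let $N=4$, let Assumption 1 hold, and let the sites be invariant under the three coordinate reflections of the cube. There is $\lambda_1=\lambda_1(A)>0$ with the following property. Start ERALM from a reflection-invariant point of $\mathcal F$, with arbitrary step sizes in $(0,1]$ and regularization parameters in $(0,\lambda_1]$. Then all its iterates satisfy $f\ge V^\star+1/4$.*

A minimizer in (i) can be chosen with the first block equal to the identity. Thus refinement does not remove spurious minimizers from the model of [16]. The KL-proximal method of [16] also stays in $\mathcal F$, since it preserves zero entries. These statements do not contradict the experiments in [16], which use random initial points.

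By Corollary 1, R-ERALM started at any vertex of $\mathcal F$ reaches a fixed accuracy in $O(\log K)$ sweeps, uniformly in $N$, once $K$ is large enough.

## 6. Conclusions

For the Coulomb problem over transport polytopes, local optimality of a point does not imply near-global optimality, even on fine meshes. Approximate stationarity of a distribution does. Sampling and rounding therefore give a guarantee that the deterministic block methods lack.

The result has limitations. The constant $C_0$ from our proof is large, so the bounds do not predict practical running times. We treat equimass meshes, and we control averaged and best iterates rather than the last one. For one-dimensional systems, $A$ grows with $\kappa$. It remains open whether a comparable theorem holds for the Poisson-sampled methods of [16] without rounding.

## Appendix A. Proof of Theorem 1

Several tools here are classical. Conditioning to reduce correlations is the pinning argument of [21, 23]. Our comparison configuration adapts the block approximation of [8]. Averaged localization of Coulomb energies goes back to [9, 13] and was applied to MMOT in [18]. The path counting is the canonical path method [17].

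### A.1. Coulomb estimates

Let $\mu$ give mass $N/K$ to each site. For every site $a$ and all $t\ge1$, Assumption 1 gives

$$
\begin{gathered}
\mu\{b:r(a,b)\le t\}\le Ct^3,\qquad \sum_b\mu(b)\,c\,\mathbf 1_{c>t}\le C/t,\qquad \sum_b\mu(b)\,c\le CN^{2/3},\\
\sum_b\mu(b)\,e^{-r/t}\le Ct^3,\qquad\sum_b\mu(b)\,c\,e^{-r}\le C,
\end{gathered}
\tag{A.1}
$$

where kernels are evaluated at $(a,b)$. The first bound follows by covering with sets of diameter one, and the second by integrating the tail bound. The others follow by summing over dyadic shells. For the third, treat distances above $N^{1/3}$ separately.

For a symmetric kernel $w$, let $\bar w=K^{-2}\sum_{a,b}w(a,b)$. For a balanced configuration $x$, put

$$Q_w(x):=\mathsf E\sum_{i<j}w(x_i,x_j)-\binom N2\bar w,\qquad Q:=Q_c.$$

Let $\mathcal N_\square$ count the points of a given family in a unit lattice cube $\square$. Let $\mathcal N(a,t)$ count those within distance $t$ of site $a$.

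**Lemma 1.** *Every balanced $x$ satisfies $Q(x)\ge-CN$. If $Q(x)\le N$, then for all $L\ge1$,*

$$\mathsf E\sum_{i<j}(ce^{-r})(x_i,x_j)\le CN,\qquad\sum_\square\mathsf E\mathcal N_\square^2\le CN,\qquad Q_{c(1-e^{-r/L})}(x)\ge-\frac{CN}L.$$

*Proof.* Let $w_L=(1-e^{-r/L})/r$, with value $1/L$ at $r=0$. Its Fourier transform is

$$4\pi\big(|\xi|^{-2}-(|\xi|^2+L^{-2})^{-1}\big)\ge0,$$

so $w_L$ is positive semidefinite. Jensen's inequality gives $\mathsf E\sum_{i,j}w_L(x_i,x_j)\ge N^2\bar w_L$. Hence $Q_{w_L}(x)\ge-N/(2L)$.

Since $\kappa\ge2$, we have $\frac12ce^{-r}\le c-w_1\le2ce^{-r}$. By (A.1),

$$Q(x)=Q_{w_1}(x)+Q_{c-w_1}(x)\ge\tfrac12\mathsf E\sum_{i<j}(ce^{-r})(x_i,x_j)-CN.$$

This proves the first two claims. The third follows because $ce^{-r}$ is bounded below within a unit cube. For the last, note that $0\le w_L-c(1-e^{-r/L})\le L^{-1}\mathbf 1_{r\le1}$, and apply the second claim. ∎

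By (A.1) and Cauchy-Schwarz, any random family of sites $(z_j)$ with $\sum_\square\mathsf E\mathcal N_\square^2\le CN$ satisfies, for $t\ge1$,

$$\mathsf E\sum_{j,j'}e^{-r(z_j,z_{j'})/t}\le Ct^3N,\qquad\sum_a\mu(a)\,\mathsf E\mathcal N(a,t)^2\le Ct^6N.\tag{A.2}$$

### A.2. Reduction and parameters

Let $y^\star$ be optimal in (1.2). Comparison with independent entries gives $Q(y^\star)\le0$.

Let $x,x'$ be two distinct rows under $\nu$. Let $i$ be an independent uniform label, and write $\Delta=\Delta_i(x,x')$. Given $(i,x)$, exchangeability makes $x_i'$ uniform on $[K]\setminus\{x_i\}$. Therefore

$$\mathsf E\Delta=-\frac{4K}{K-1}\,\frac{Q(x)}N.\tag{A.3}$$

It follows that $Q(x)\le N\,\mathsf E\Delta^-/4$. By Lemma 1,

$$\frac{\mathsf E_\nu f-V^\star}N=\frac{Q(x)-Q(y^\star)}N\le\frac{\mathsf E\Delta^-}4+C.\tag{A.4}$$

Set $L=1/\lambda$, $n_0=\lceil\lambda^{-124}\rceil$, and $N_0=(n_0/\lambda)^3$. Define

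$$(n,\tau):=\begin{cases}(n_0,\ \lambda^{-4}),&N>N_0,\\ (N,\ N_0/\lambda),&N\le N_0,\end{cases}$$

and

$$\theta:=n/N,\qquad\delta:=\tau^{-10},\qquad m:=n+\lfloor\delta n\rfloor,\qquad M:=1/\delta.$$

In both cases,

$$L^3\le\lambda\tau,\qquad\tau^4\sqrt\delta\le\lambda,\qquad(1-\theta)L^3\le\delta^3n,\qquad\theta\min\{N/\tau,N^{2/3}\}\le\lambda.\tag{A.5}$$

The numbers $n,m,\tau,M$ are bounded by fixed powers of $1/\lambda$.

Let $\zeta=\exp(-\lambda^{-C_1})$, where $C_1$ is a sufficiently large absolute constant. In particular, $M^2e^{2M/\lambda}\zeta\le1$. One more smallness condition on $\zeta$ appears in Section A.6. From now on, assume that

$$K\ge\zeta^{-6},\qquad D(\nu)\le\zeta^3,\qquad\mathsf E\Delta^-\le1.\tag{A.6}$$

We will prove

$$\frac{Q(x)-Q(y^\star)}N\le\frac{\mathsf E\Delta^-}2+C\lambda\log\frac1\lambda.\tag{A.7}$$

This suffices for the theorem. Indeed, choose $C_0=C_1+1$. If either of the last two conditions in (A.6) fails, then (4.1) follows from (A.4).

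Under (A.6), we have $-CN\le Q(x)\le N$ and $\mathsf E\Delta^+\le C$.

### A.3. One-electron moves

**Lemma 2.** *There are a row $x$ and a collection $\mathcal Z$ of other rows with the following property. Let $\pi$ be the law of $x$ given $\mathcal Z$. There exist potentials $u_i:[K]\to\mathbb R$, sets $R_i\subseteq[K]$, and a set $\mathcal A$ of admissible triples $(z,i,b)$, all determined by $\mathcal Z$. With*

$$H(z):=U(z)-\sum_iu_i(z_i),\qquad\psi(z,i,b):=H(z^{i\to b})-H(z),$$

*and with $i,b$ uniform and independent of the array, they satisfy:*

*(a) $\mathsf E\Phi\le Ce^{M/\lambda}\zeta$, where*

$$\Phi:=\frac1{NK}\sum_{z,i,b:\ z_i,b\in R_i}\big|\pi(z)\sigma(\psi/\lambda)-\pi(z^{i\to b})\sigma(-\psi/\lambda)\big|.$$

*(b) Every $(z,i,b)\in\mathcal A$ has $z_i,b\in R_i$, and $\mathsf P((x,i,b)\notin\mathcal A)\le C/M$.*

*(c) $\mathsf E\big[\psi(x,i,b)^+\mathbf 1_{\mathcal A}\big]\le\frac12\mathsf E\Delta^++C\lambda$.*

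*Proof.* We first record an elementary fact. Let $\alpha>0$, $\alpha'\ge0$, $t\in\mathbb R$, and $t'=\lambda\log(\alpha/\alpha')\in(-\infty,\infty]$. Suppose that $\min\{t,t'\}\le S$ for some $S\ge0$, and that $\max\{t,t'\}>\min\{t,t'\}^++\lambda$. Then

$$\alpha\le5e^{S/\lambda}\big|\alpha\sigma(t/\lambda)-\alpha'\sigma(-t/\lambda)\big|.\tag{A.8}$$

Indeed, the absolute value equals $(\alpha+\alpha')|\sigma(t/\lambda)-\sigma(t'/\lambda)|$. The function $\sigma$ is decreasing, and $\sigma(s)-\sigma(s+1)\ge e^{-s}/5$ for $s\ge0$.

*Step 1: choosing the rows.* For $0\le q<\lfloor\zeta K\rfloor$, put $Z=(x^1,\dots,x^{2q})$, $x=x^{2q+1}$, and $x'=x^{2q+2}$. Let $\iota_{q,i}=\mathsf I(x_i;x'\mid x_{-i},Z)$. By exchangeability,

$$\iota_{q,i}=\mathsf H(x_i^K\mid x_{-i}^K,x^1,\dots,x^{2q})-\mathsf H(x_i^K\mid x_{-i}^K,x^1,\dots,x^{2q+1}).$$

These conditional entropies decrease as rows are added, so $\sum_q\iota_{q,i}\le\log K$.

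Let $\jmath_{q,i}$ be the KL divergence from the law of $(Z,x,x')$ to its law after the random exchange (3.3) of $x_i$ and $x_i'$. We claim that $\sum_q\jmath_{q,i}\le\mathrm{KL}(\nu;\nu P_i)$.

To see this, condition on all columns other than $i$ and on the unordered pairs of $i$th entries. Under $\nu P_i$, the orientations of the pairs are independent, with probabilities given by (3.3). Apply the chain rule to these orientations in order. In the term for the pair $(x,x')$, convexity lets us forget all conditioning except $Z$, $x_{-i}$, $x'_{-i}$, and $\{x_i,x_i'\}$. What remains is $\jmath_{q,i}$, which proves the claim.

By (A.6), some $q$ satisfies

$$\frac1N\sum_i(\iota_{q,i}+\jmath_{q,i})\le\frac{\log K+KD(\nu)}{\lfloor\zeta K\rfloor}\le4\zeta^2.$$

Fix this $q$ and set $\mathcal Z=(Z,x')$.

*Step 2: approximate detailed balance for two rows.* Define

$$p(a)=\mathsf P(x_i=a\mid i,x_{-i},Z),\qquad p'(a)=\mathsf P(x'_i=a\mid i,x'_{-i},Z).$$

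Consider the *redrawn law*, in which $(x_i,x_i')$ is replaced by a sample from $p\otimes p'$. For fixed $i$, the divergence from the true law to the redrawn law is

$$\mathsf I(x_i;x'_{-i}\mid x_{-i},Z)+\mathsf I(x_i';x\mid x'_{-i},Z)\le2\iota_{q,i}.$$

By Pinsker's inequality, the true law of $(i,Z,x,x')$ is within $C\zeta$ in $\ell^1$ of both the redrawn law and its own image under the exchange. Markov kernels contract $\ell^1$. Hence the exchange also moves the redrawn law by at most $C\zeta$, which means

$$\mathsf E\sum_{a,b}\big|p(a)p'(b)\sigma(\Delta_{ab}/\lambda)-p(b)p'(a)\sigma(-\Delta_{ab}/\lambda)\big|\le C\zeta.\tag{A.9}$$

Here $\Delta_{ab}$ is the value of $\Delta$ when $(x_i,x_i')=(a,b)$.

*Step 3: likelihood ratios.* Put

$$\ell(b)=\lambda\log\frac{p(x_i)}{p(b)},\qquad\ell=\ell(x_i'),\qquad\ell'=\lambda\log\frac{p'(x_i')}{p'(x_i)}.$$

The variables $\ell$ and $\ell'$ have the same law. Given $(i,Z,x)$, the entry $x_i'$ is uniform on the $K-2q-1$ sites not yet used in column $i$. Its law is thus within $2\zeta$ of uniform in total variation, and has density at most $2$ with respect to the uniform law. Consequently,

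$$\mathsf Ee^{-\ell/\lambda}\le\frac2K\,\mathsf E\frac1{p(x_i)}\le2,\qquad\text{so}\qquad\mathsf E\ell^-\le2\lambda.$$

By (A.8) and (A.9), the event $\{\Delta\le2M,\ \ell+\ell'>\Delta^++\lambda\}$ has probability at most $Ce^{2M/\lambda}\zeta$ under the redrawn law. The same bound then holds under the true law. Outside this event,

$$\min\{\ell^+,M\}+\min\{\ell'^+,M\}\le\Delta^++\lambda+\ell^-+\ell'^-.$$

Take expectations, and then replace $x_i'$ by the independent uniform site $b$, at a cost of $2\zeta M$. This gives

$$\max\big\{\mathsf E\min\{\ell^+,M\},\ \mathsf E\min\{\ell(b)^+,M\}\big\}\le\tfrac12\mathsf E\Delta^++C\lambda\le C.\tag{A.10}$$

*Step 4: the potentials.* For each $i$, let $R_i=\{a:Kp'(a)\ge e^{-M/\lambda}\}$. Define

$$u_i(a)=V_i(a;x')+\lambda\log p'(a)\quad\text{for }a\in R_i,$$

and $u_i=0$ elsewhere. For $a,b\in R_i$,

$$\psi_{ab}:=\psi(x^{i\to a},i,b)=\Delta_{ab}-\lambda\log\big(p'(b)/p'(a)\big).$$

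Direct substitution shows that the $(a,b)$ summand of (A.9) equals

$$\big[p'(b)\sigma(\Delta_{ab}/\lambda)+p'(a)\sigma(-\Delta_{ab}/\lambda)\big]\cdot\big|p(a)\sigma(\psi_{ab}/\lambda)-p(b)\sigma(-\psi_{ab}/\lambda)\big|.$$

The first factor is at least $e^{-M/\lambda}/K$. Hence

$$\mathsf E\frac1K\sum_{a,b\in R_i}\big|p(a)\sigma(\psi_{ab}/\lambda)-p(b)\sigma(-\psi_{ab}/\lambda)\big|\le Ce^{M/\lambda}\zeta.\tag{A.11}$$

By Step 1, the expected $\ell^1$ distance between $p$ and $\pi(\cdot\mid x_{-i})$ is at most $C\zeta$. Substituting the latter for $p$ in (A.11) proves (a).

*Step 5: admissibility.* Call $(x,i,b)$ admissible if

$$x_i,b\in R_i,\qquad\ell(b)\le M,\qquad\psi(x,i,b)\le\ell(b)^++\lambda.$$

Then (c) follows from (A.10), as does $\mathsf P(\ell(b)>M)\le C/M$. By symmetry between the two rows,

$$
\mathsf P(x_i\notin R_i)=\mathsf P\big(Kp(x_i')<e^{-M/\lambda}\big)
\le\mathsf P(\ell\ge M/2)+\mathsf P\big(Kp(x_i)<e^{-M/(2\lambda)}\big)\le C/M.
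$$

Given $(i,\mathcal Z)$, the law of $x_i$ is within $2\zeta$ of uniform. Therefore $\mathsf P(b\notin R_i)\le C/M$ as well.

Finally, consider the event that only the last admissibility condition fails. Redraw $x_i$ from $p$, at a cost of $C\zeta$, and apply (A.8) and (A.11). The event has probability at most $Ce^{2M/\lambda}\zeta\le C/M$. This proves (b). ∎

### A.4. A diffuse comparison configuration

Define the kernels

$$g:=\theta+(1-\theta)e^{-r/L},\qquad w:=cg,\qquad\tilde c:=c\,\mathbf 1_{1/\tau\le c\le\tau}.$$

By (A.1) and (A.5), for every site $a$,

$$\sum_b\mu(b)(c-\tilde c)g\le\frac{CL^3}\tau+C\theta\min\Big\{\frac N\tau,N^{2/3}\Big\}\le C\lambda,\qquad\sum_b\mu(b)\,w\le C\tau^4.\tag{A.12}$$

Since $c-w=(1-\theta)c(1-e^{-r/L})$, Lemma 1 gives

$$Q_w(x)\le Q(x)+C\lambda N,\qquad Q_w(y^\star)\le Q(y^\star)+C\lambda N,\qquad0\le\bar c-\bar w\le\lambda.\tag{A.13}$$

**Lemma 3.** *There are a balanced configuration $y$ and a random set $J^\star\subseteq[N]$ such that:*

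*(a) $\mathsf E|J^\star|\ge(1-C\delta)N$, and $(y_j)_{j\in J^\star}$ satisfies (A.2).*

*(b) $\mathsf E\sum_{j<j'\in J^\star}w(y_j,y_{j'})\le Q_w(y^\star)+\binom N2\bar w+C\lambda N$.*

*(c) For any sites $a_1,\dots,a_s$, the expected number of tuples of distinct $j_1,\dots,j_s\in J^\star$ with $y_{j_t}=a_t$ for all $t$ is at most $(\delta^{-8}N/K)^s$.*

*Proof.* Tile space by cubes of side $\delta^2$. Call a cube *heavy* if its $\mu$-mass is at least $\delta^7$. Let $\mathcal L$ be the set of sites in the other cubes. Every unit cube contains $\mu$-mass at most $C\delta$ from $\mathcal L$.

The heavy cubes and $\mathcal L$ partition the sites into classes. Given $y^\star$, draw the $y_j$ independently, each uniformly from the class of $y_j^\star$. Then $y$ is balanced.

If $y_j^\star$ lies in a heavy cube, put $j$ in $J^\star$ when both of the following hold:

- The cube contains at most $1/\delta$ points of $y^\star$.
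- $c(y_j^\star,y_{j'}^\star)\le1/\delta$ for all $j'\ne j$.

If $y_j^\star\in\mathcal L$, put $j$ in $J^\star$ when $\mu(\mathcal L)\ge\delta N$.

By Lemma 1, the two conditions for heavy cubes discard at most $C\delta N$ indices in expectation. The condition for $\mathcal L$ discards at most $\delta N$.

Given $y^\star$, the kept points are independent, with total intensity at most $\delta^{-8}N/K$ at each site. This proves (c).

Points in heavy cubes move by less than $2\delta^2$. The number of kept points of $\mathcal L$ in a unit cube is conditionally binomial with mean at most $C$. Together with Lemma 1 for $y^\star$, these facts give $\sum_\square\mathsf E\mathcal N_\square^2\le CN$ for the kept points. This completes (a).

For two kept points in heavy cubes, $1/c=\max\{r,1/\kappa\}$ is initially at least $\delta$ and changes by at most $4\delta^2$. Thus $w$ increases by a factor of at most $1+C\delta$. The expected $w$-energy of $y^\star$ is at most $C\tau^4N$, by (A.12) and (A.13). The expected increase is therefore at most $C\lambda N$.

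It remains to bound the pairs with a point in $\mathcal L$. The expected number of such points is $\mu(\mathcal L)$, and each is conditionally uniform on $\mathcal L$. These pairs contribute at most

$$N\max_a\sum_{b\in\mathcal L}\mu(b)w(a,b)\le N(C\lambda+C\tau^4\delta)\le C\lambda N.$$

This proves (b). ∎

### A.5. Replacement in a random region

Take the random partition of Section 2.3 and select its cells independently with probability $\theta$. Let $\Omega$ be the set of sites in selected cells. Then

$$\mathsf P(a\in\Omega)=\theta,\qquad\mathsf P(a,b\in\Omega)=\theta g(a,b).$$

Take $(\mathcal Z,x)$, $(y,J^\star)$, and $\Omega$ to be independent. Set

$$I=\{i:x_i\in\Omega\},\qquad J=\{j\in J^\star:y_j\in\Omega\}.$$

Let $\mathcal G$ be the event that $|I|\le m$, $|J|\le m$, and $|\Omega|\le\theta K/\delta$. Outside $\mathcal G$, make no moves. On $\mathcal G$, proceed as follows.

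1. Inject $I$ and $J$ into $m$ slots, independently and uniformly at random.
2. A slot containing both $i\in I$ and $j\in J$ *proposes* moving electron $i$ to $b_i:=y_j$.
3. *Retain* each proposal independently with probability $\theta/g(x_i,b_i)\le1$.
4. *Execute* the retained proposals with $(x,i,b_i)\in\mathcal A$, in the order of the slots.

Let $\hat x$ be the final configuration. Let $I_0\subseteq I$ and $J_0\subseteq J$ be the indices used in executed moves.

For any $i,b$, the conditional probability given $(\mathcal Z,x)$ that $(i,b)$ is retained is at most

$$\frac NK\cdot\theta g(x_i,b)\cdot\frac1m\cdot\frac\theta{g(x_i,b)}\le\frac n{NK}.\tag{A.14}$$

**Lemma 4.** *We have $\mathsf E|I\setminus I_0|+\mathsf E|J\setminus J_0|\le C\delta n$.*

*Proof.* By (A.2) and (A.5),

$$\mathsf E(|I|-n)^2=\theta(1-\theta)\,\mathsf E\sum_{i,i'}e^{-r(x_i,x_{i'})/L}\le C\delta^3n^2.$$

The same bound holds for $\mathsf E(|J|-\theta|J^\star|)^2$. Chebyshev's and Markov's inequalities, together with Lemma 3(a), give

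$$\mathsf P(\mathcal G^c)\le C\delta,\qquad\mathsf E(n-|I|)^++\mathsf E(n-|J|)^+\le C\delta n.$$

On $\mathcal G$, the number of proposals is at least $\min\{|I|,n\}+\min\{|J|,n\}-m$. Its expectation is therefore at least $(1-C\delta)n$.

The expected number of proposals that are not retained is at most

$$\frac\theta m\sum_i\mathsf E\sum_b\mu(b)\big(g(x_i,b)-\theta\big)\le C(1-\theta)L^3\le C\delta n.$$

By (A.14) and Lemma 2(b), the expected number of retained inadmissible proposals is at most $Cn/M=C\delta n$. Hence $\mathsf E|I_0|=\mathsf E|J_0|\ge(1-C\delta)n$. Since $\mathsf E|I|=n$ and $\mathsf E|J|\le n$, the lemma follows. ∎

Executing the moves in any subset $S\subseteq I_0$ changes $H$ by exactly

$$\sum_{i\in S}\psi(x,i,b_i)+\sum_{i<i'\in S}\big[c(x_i,x_{i'})+c(b_i,b_{i'})-c(x_i,b_{i'})-c(x_{i'},b_i)\big].$$

Define

$$
\begin{aligned}
\Xi_+&:=\sum_{i\in I_0}\big[\psi(x,i,b_i)^++c(x_i,b_i)\big]+\sum_{i<i'\in I}c(x_i,x_{i'})+\sum_{j<j'\in J}c(y_j,y_{j'}),\\
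\Xi_-&:=\sum_{i\in I_0,\ j\in J_0}\tilde c(x_i,y_j).
\end{aligned}
$$

Every configuration $z$ on the path from $x$ to $\hat x$ satisfies $H(z)\le H(x)+\Xi_+$. Moreover,

$$H(\hat x)-H(x)\le\Xi_+-\Xi_-,\qquad0\le\Xi_-\le\tau m^2.\tag{A.15}$$

**Lemma 5.** *We have $\mathsf E\Xi_+\le C\tau^4n$ and*

$$\frac{\mathsf E(\Xi_+-\Xi_-)}n\le\frac{Q(y^\star)-Q(x)}N+\frac{\mathsf E\Delta^-}2+C\lambda.$$

*Proof.* By (A.14), Lemma 2(c), and Lemma 3(b),

$$\mathsf E\Xi_+\le n\big(\tfrac12\mathsf E\Delta^++\bar c+C\lambda\big)+\theta\big[Q_w(x)+Q_w(y^\star)+N(N-1)\bar w\big].\tag{A.16}$$

With (A.12) and (A.13), this proves the first bound.

By independence, (A.12), and Lemma 3(a),

$$\mathsf E\sum_{i\in I,\,j\in J}\tilde c(x_i,y_j)\ge\theta N^2\bar w-C\lambda n-C\delta\tau^4n.$$

Let $\mathcal N$ count the points $(y_j)_{j\in J^\star}$. Deleting the terms with $i\in I\setminus I_0$ costs at most

$$\tau\,\mathsf E\sum_{i\in I\setminus I_0}\mathcal N(x_i,\tau)\le\tau\big(\mathsf E|I\setminus I_0|\big)^{1/2}\Big(\mathsf E\sum_{i\in I}\mathcal N(x_i,\tau)^2\Big)^{1/2}\le C\tau^4\sqrt\delta\,n,$$

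by Lemma 4 and (A.2). The same argument applies to $J\setminus J_0$. Hence $\mathsf E\Xi_-\ge\theta N^2\bar w-C\lambda n$.

Subtract this from (A.16) and use (A.13):

$$\frac{\mathsf E(\Xi_+-\Xi_-)}n\le\frac{\mathsf E\Delta^+}2+\frac{Q(x)+Q(y^\star)}N+C\lambda.$$

Finally, (A.3) gives $\frac12\mathsf E\Delta^+\le\frac12\mathsf E\Delta^--2Q(x)/N+C/K$. ∎

### A.6. The replacement cannot gain much energy

Put $B:=e^2\delta^{-8}m\,(1+e^2\delta^{-9})^m$. Then $\log B\le Cn\log(1/\lambda)$.

**Lemma 6.** *Fix $\mathcal Z$. For all $z,i,b$,*

$$\sum_x\mathsf P(\hat x=z\mid x)\le B,\qquad\sum_x\mathsf P\big(\text{the move }(i,b)\text{ is executed at }z\mid x\big)\le\frac B{NK},$$

*where the sums run over the support of $\pi$.*

*Proof.* Condition on $\Omega$. Moves begin and end in $\Omega$, so $I=\{i':z_{i'}\in\Omega\}$ is determined by $z$. If $|I|>m$ or $|\Omega|>\theta K/\delta$, no move occurs and the two sums are at most $1$ and $0$.

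Otherwise, fix the set of slots executed before reaching $z$, and let $s$ be its size. There are at most $m^s$ choices of the labels in these slots, and at most $(\theta K/\delta)^s$ choices of their initial positions. These choices determine $x$.

The labels occupy the prescribed slots with probability $(m-s)!/m!\le(e/m)^s$. By Lemma 3(c), the slots receive points of $y$ at the sites prescribed by $z$ with probability at most $(e/m)^s(\delta^{-8}N/K)^s$. The total contribution is at most

$$\Big(m\cdot\frac{\theta K}\delta\cdot\frac{e^2}{m^2}\cdot\frac{\delta^{-8}N}K\Big)^s\le(e^2\delta^{-9})^s.$$

Summing over sets of slots gives $(1+e^2\delta^{-9})^m$, which proves the first bound.

For the second bound, one further slot must carry $(i,b)$, and this proposal must be retained. Electron $i$ has not yet moved, so $x_i=z_i$. This contributes the extra factor

$$m\cdot\frac{e^2}{m^2}\cdot\frac{\delta^{-8}N}K\cdot\frac\theta{g(z_i,b)}\,\mathbf 1_{z_i,b\in\Omega}.$$

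Its expectation over $\Omega$ is at most $e^2\delta^{-8}n/(NK)$, which proves the second bound. ∎

*Proof of (A.7).* Let $\varphi:=\pi e^{H/\lambda}$ and $M':=\tau^5n^2/\lambda$. Define the event

$$\mathcal O:=\{\Xi_+\le M',\ \varphi(\hat x)\ge\varphi(x)/2\}.$$

By Lemma 5, $\mathsf P(\Xi_+>M')\le C\lambda/(\tau n)$.

For a step $z\to z'=z^{i\to b}$ on the path, we have $z_i,b\in R_i$. The corresponding summand of $\Phi$ equals

$$\frac{|\varphi(z)-\varphi(z')|}{e^{H(z)/\lambda}+e^{H(z')/\lambda}}.$$

When $\Xi_+\le M'$, this is at least $\frac12e^{-(H(x)+M')/\lambda}|\varphi(z)-\varphi(z')|$. The triangle inequality along the path and Lemma 6 now give

$$
\begin{aligned}
\mathsf P\big(\Xi_+\le M',\ \varphi(\hat x)<\tfrac12\varphi(x)\mid\mathcal Z\big)
&\le2\sum_xe^{-H(x)/\lambda}\,\mathsf E\big[|\varphi(x)-\varphi(\hat x)|\,\mathbf 1_{\Xi_+\le M'}\mid\mathcal Z,x\big]\\
&\le4e^{M'/\lambda}B\,\Phi.
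\end{aligned}
$$

Choose $C_1$ so large that $e^{(M+M')/\lambda}B\zeta\le\lambda/(\tau n)$. This is possible because $M$, $M'$, $\tau$, $n$, and $\log B$ are bounded by fixed powers of $1/\lambda$. Lemma 2(a) then yields

$$\mathsf P(\mathcal O^c)\le C\lambda/(\tau n).$$

On $\mathcal O$, inequality (A.15) gives

$$e^{(\Xi_--\Xi_+)/\lambda}\le e^{(H(x)-H(\hat x))/\lambda}\le2\pi(\hat x)/\pi(x).$$

By the first bound of Lemma 6, $\mathsf E[\pi(\hat x)/\pi(x)]\le B$. Apply Jensen's inequality on $\mathcal O$ and (A.15) on its complement:

$$\mathsf E(\Xi_--\Xi_+)\le\lambda\log(1+2B)+\tau m^2\,\mathsf P(\mathcal O^c)\le Cn\lambda\log\frac1\lambda.$$

Combining this with Lemma 5 proves (A.7), and hence Theorem 1. ∎

## Appendix B. Convergence of the R-ERALM method

*Proof of Theorem 2.* Permute the initial rows uniformly at random. This preserves the law of the sequence of objective values and does not increase $\Gamma$. We may therefore assume that every law $\nu_t$ of $X^{(t)}$ is exchangeable.

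Let $G$ be the law on vertices proportional to $e^{-Kf/\lambda}$. Define

$$F_t:=\mathsf Ef(X^{(t)})+\frac\lambda K\mathrm{KL}(\nu_t;\mathrm{unif})=\frac\lambda K\mathrm{KL}(\nu_t;G)+\text{const}.$$

The kernel $P_i$ resamples the orientations of the matched pairs from their conditional law under $G$. The chain rule therefore gives

$$\mathrm{KL}(\nu_t;G)=\mathrm{KL}(\nu_t;\nu_tP_i)+\mathrm{KL}(\nu_tP_i;G).$$

By exchangeability, every matching gives the same values. Averaging over blocks and matchings, and using convexity, we obtain $F_t-F_{t+1}\ge\lambda D(\nu_t)$. Since $F_t\ge V^\star$ and $F_0-V^\star\le N\Gamma$,

$$\frac1{t_{\max}}\sum_tD(\nu_t)\le\frac\Gamma{\lambda T}.$$

Next, $s\,\sigma(s/\lambda)\le\lambda-s^-$ for all real $s$. Hence

$$\mathsf Ef(X^{(t+1)})-\mathsf Ef(X^{(t)})=\tfrac12\mathsf E_{\nu_t}\big[\Delta\,\sigma(\Delta/\lambda)\big]\le\tfrac12\big(\lambda-\mathsf E_{\nu_t}\Delta^-\big).$$

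Summation shows that the time average of $\mathsf E_{\nu_t}\Delta^-$ is at most $\lambda+2\Gamma/T$. Averaging (4.1) over $t$ proves (4.2). ∎

*Proof of Corollary 1.* For a uniformly random vertex, $\mathsf Ef=\binom N2\bar c$, so Lemma 1 gives $\Gamma\le C$. For a fixed vertex, $\mathrm{KL}(\nu_0;\mathrm{unif})=N\log K!\le NK\log K$. In both cases, the right-hand side of (4.2) is at most $\varepsilon^2$ for small $\varepsilon$. The gap of the best iterate is nonnegative and at most the average gap. Markov's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 3

*Part (i).* For sites in different clusters of one cube, $c$ differs from the inverse distance of the cluster centers by at most $0.0041$. Electrons in other cubes contribute at most $0.004$ to any potential.

Put

$$E_0=1+\frac1{\sqrt2}+\frac1{\sqrt3},\qquad E_1=1+\sqrt2,\qquad\text{so that}\qquad E_1-E_0>0.129.$$

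Remove one electron from $\{000,001,110,111\}$, and evaluate the potential of the other three at the vertices of the cube.

- At the vacated vertex, it equals $E_0$.
- At the four other empty vertices, it equals $E_1$ or $2+1/\sqrt2$.
- In an occupied cluster, the actual potential exceeds $3$, because $\kappa\ge2$.

In another cube, a fourth electron adds at least $0.57$ to these values. Consequently, for every $X\in\mathcal F$,

$$
\begin{aligned}
|K\nabla_if(X)(k,a)-E_0|&\le0.017&&\text{on assigned entries},\\
K\nabla_if(X)(k,a)&\ge E_1-0.017&&\text{on all other entries}.
\end{aligned}
\tag{C.1}
$$

On $\mathcal F$, the energy per cube is at least $2E_0-6(0.0041)>4.544$. Now replace $v_1,\dots,v_4$ by the tetrahedron $000,011,101,110$. This gives feasible points with energy per cube at most $6/\sqrt2+6(0.0041)+0.008<4.276$. The gap exceeds $1/4$ per cube, which is $N/16$ in total.

Given a feasible $X$, delete its unassigned entries. Complete each remaining doubly substochastic cluster block to a doubly stochastic one by increasing entries, and call the result $X'\in\mathcal F$. In each row, this transfers mass from unassigned entries to assigned entries.

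Let $X^\star$ minimize $f$ over $\mathcal F$. If $X$ is close to $X^\star$, then so is $X'$. By (C.1) and continuity, unassigned gradient entries exceed assigned ones along the segment from $X$ to $X'$. Hence $f(X)\ge f(X')\ge f(X^\star)$, so $X^\star$ is a local minimizer.

At a point of $\mathcal F$, the objective is linear in each block. The same transfer strictly improves any candidate block with unassigned mass. Exact block minimization therefore stays in $\mathcal F$.

*Part (ii).* We show by induction that the iterates are reflection-invariant and that all unassigned entries are at most $\vartheta/K$. Here $\vartheta>0$ is small and depends only on $A$.

Suppose that this holds at the current iterate. By (A.1), for small $\vartheta$, the bounds (C.1) remain valid with $0.02$ in place of $0.017$. The solution of (3.1) has the form

$$T(k,a)=\alpha_k\beta_a\Psi(k,a),\qquad\Psi=\exp(-K\nabla_if/\lambda').$$

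It is unique, and its positive scalings are unique up to a common factor. Both $T$ and the scalings are therefore invariant under the group of order eight generated by the reflections.

Restrict $k$ to one cluster and $a$ to its assigned cluster. Let $\tilde T(k,a)=\sum_\gamma T(k,\gamma a)$, where $\gamma$ runs over this group. By invariance, $\tilde T$ is doubly stochastic of order $K/8$. It is a diagonal scaling of a kernel whose entries differ by a factor of at most $\varrho=8e^{0.04/\lambda'}$. Hence

$$\tilde T(k,a)\,\tilde T(k',a')\le\varrho^2\,\tilde T(k,a')\,\tilde T(k',a).$$

Summing over $k'$ and $a'$ gives $\tilde T(k,a)\le8\varrho^2/K$. For every $\gamma$ other than the identity,

$$T(k,\gamma a)\le T(k,a)\,e^{-(E_1-E_0-0.04)/\lambda'}\le\frac{512}K\,e^{-0.009/\lambda'}\le\frac\vartheta K,$$

provided that $\lambda'\le\lambda_1(A)$. Convex combinations preserve this bound and the invariance, which completes the induction.

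Every row thus keeps mass at least $1-\vartheta$ in its assigned cluster. For small $\vartheta$, we conclude that $f\ge4.544\,(1-\vartheta)^2\ge V^\star+1/4$. ∎
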